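\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage{natbib}
\usepackage{hyperref}
\floatname{algorithm}{Mechanism}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\maxsum}{\textsc{MaxSum}}
\newcommand{\minsum}{\textsc{MinSum}}
\newcommand{\sumselect}{\textsc{SumSelect}}
\newcommand{\median}{\textsc{Median}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}

\begin{document}

\title{Instance-Optimal Private Continual Release of the Maximum Column Sum,\\ and the Price of Distribution Changes}
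\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider privately releasing the largest column sum of a table with $d$ columns (\maxsum), or a column attaining it (\sumselect), after each of $T$ row updates. In the worst case these tasks require error polynomial in $\min\{d,T\}$.

Our first contribution is one mechanism that is optimal on every stream, up to polylogarithmic factors. If any private mechanism, even an offline one designed for the stream $x$, has error $\alpha$ on all streams within $8\alpha$ rows of $x$, then ours has error $\tO(\alpha)$ on $x$. The error is governed by the number of columns needed to contain an approximate leader at all times.

Our second contribution is the optimal error for independent rows from $\{0,1\}^d$ or $\{-1,0,1\}^d$ whose unknown distribution changes at most $K\ge1$ times. For constant $\eps$, it is $\tTh(\min\{d,(KT)^{1/3},T^{1/2}\})$ under $\eps$-differential privacy and $\tTh(\min\{\sqrt d,K^{1/3}T^{1/6},(KT)^{1/5},T^{1/3}\})$ under $(\eps,\delta)$-differential privacy. The same mechanism attains these bounds without knowing $K$. For the median column sum, in contrast, a single change already forces the worst-case error.
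\end{abstract}

\section{Introduction}

A continual release mechanism publishes a statistic after every update of a sensitive table, and the whole sequence of outputs must be differentially private \citep{DNPR10,CSS11}. Often the statistic is a summary of the column sums, such as the most frequent diagnosis and its count. \citet{JRSS23} showed that such summaries are expensive. Releasing the largest column sum once costs constant error, while releasing it at all times costs $\tTh(\min\{d,\sqrt T\})$ under pure privacy.

\begin{definition}[\maxsum\ and \sumselect]
The input is a stream $x=x^1,\dots,x^T$ of rows in $\chi^d$, where $\chi=\{0,1\}$ (\emph{insertions-only}), $\chi=\{-1,0,1\}$ (\emph{turnstile}) or $\chi=[-1,1]$. Let $h_j(t)=\sum_{s\le t}x^s_j$ and $M(t)=\max_j h_j(t)$. The \emph{gap} of column $j$ is $g_j(t)=M(t)-h_j(t)$, and a column with gap $0$ is a \emph{leader}. For \maxsum, the output at time $t$ is a number $a^t$, and the error is $\max_t|a^t-M(t)|$. For \sumselect, the output is a column $j^t$, and the error is $\max_t g_{j^t}(t)$.
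\end{definition}

The hard streams of \citet{JRSS23} push one column after another into the lead. Other streams can be much easier, which motivates error bounds that depend on the stream. Extending a result of \citet{DNRR15} on sparse counting, \citet{HSS23} gave two such bounds for a class of histogram queries that contains \maxsum\ and the median column sum. For constant $\eps$, they are $O(d\log^2(dq^*)+\log T)$ on insertions-only streams with largest answer $q^*$, and $O(d\log^2(dK)+\log T)$ on turnstile streams with $K$ \emph{fluctuations}, that is, times $t$ with $x^t\neq x^{t+1}$.

\paragraph*{Motivating Questions}
Both bounds save logarithmic factors, and both stay linear in $d$ however easy the stream is. One can also think of many parameters besides $q^*$ and $K$, each with its own mechanism. It is therefore natural to ask for a best one.
\begin{tcolorbox}\centering
Which property of a stream determines its error, and can one mechanism attain that error on every stream?
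\end{tcolorbox}

\citet{HSS23} close by proposing to study streams that are drawn from a distribution, with mechanisms that learn from their own history. Sampling noise typically produces $\Omega(T)$ fluctuations. The natural stochastic version of their parameter counts the changes of the \emph{distribution} of the rows instead.
\begin{tcolorbox}\centering
What is the optimal error when the rows are random and their distribution changes at most $K$ times?
\end{tcolorbox}
Up to polylogarithmic factors, we answer both questions for \maxsum\ and \sumselect, and the second one for the median as well. See Table~\ref{tab:results}.

\paragraph*{Prior Work}
The worst-case bounds of \citet{JRSS23} are attained by counting every column or by recomputing the answer periodically. For one column, the error $\Theta(\log^2T)$ of the binary tree mechanism is now known to be optimal under pure privacy \citep{BDL26,HL26}. \citet{CR22} study continual selection with a view to streams whose leader rarely changes. \citet{LWY26} obtain polylogarithmic additive error on nonnegative streams when a constant relative error is also allowed, and they show that relative error does not help once entries may be negative. All our errors are purely additive.

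The mechanisms of \citet{LWY26}, like the experts algorithm of \citet{AFKT23}, hold one column and replace it by the exponential mechanism \citep{MT07} when a sparse vector test fails. We use the same two tools, but we grow a set of columns with a private version of the online set cover algorithm of \citet{AAABN09}. Judging a mechanism against the best one for a neighborhood of the input follows \citet{AD20} and \citet{HLY21}, who work in the batch model. Our lower bounds use the idea of \citet{JRSS23} of hiding a table early in the stream and reading its columns at different times.

\begin{table}[t]
\centering
\caption{Optimal error for constant $\eps$, up to polylogarithmic factors, in the insertions-only and turnstile models. The second row is optimal in the local sense of Theorem~\ref{thm:local}. The first three rows also hold for \sumselect.}
\label{tab:results}
\small
\begin{tabular}{|l|c|c|c|}\hline
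Query and streams & $\eps$-dp & $(\eps,\delta)$-dp & Source\\\hline
\maxsum, worst case & $\min\{d,T^{1/2}\}$ & $\min\{\sqrt d,T^{1/3}\}$ & \citet{JRSS23}\\\hline
\maxsum, stream $x$ & $\min_A\{\loss_x(A)+|A|\}$ & $\min_A\{\loss_x(A)+\sqrt{|A|}\}$ & Theorems \ref{thm:upper}, \ref{thm:local}\\\hline
\maxsum, $K\ge1$ changes & $\min\{d,(KT)^{1/3},T^{1/2}\}$ & $\min\{\sqrt d,K^{1/3}T^{1/6},(KT)^{1/5},T^{1/3}\}$ & Theorem \ref{thm:changes}\\\hline
\median, $K\ge1$ changes & $\min\{d,T^{1/2}\}$ & $\min\{\sqrt d,T^{1/3}\}$ & Theorem \ref{thm:median}\\\hline
\end{tabular}
\end{table}

\section{Our Results}

Throughout, $d\ge2$, $\eps\in(0,1]$, $\delta\in[0,1/2]$, and $\beta\in(0,1)$ is a failure probability. We put $L=\lceil C\ln(2dT/\beta)\rceil$ for a large absolute constant $C$. The notation $\tO,\tOm,\tTh$ hides powers of $L$ and, if $\delta>0$, of $\log(1/\delta)$. The lower bounds assume $\delta\le\delta_0:=1/(48T\ln(12T))$. Privacy is always required for all streams, including when accuracy is measured on random ones.

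\paragraph*{Every stream.}
For a nonempty set $A\subseteq[d]$, let
\[
g_A(t)=\min_{j\in A}g_j(t),\qquad \loss_x(A)=\max_{t\in[T]}g_A(t).
\]
An analyst who is told $A$ in advance can count only the columns in $A$ and obtain error $\loss_x(A)+\tO(|A|/\eps)$. Our mechanism competes with the best $A$ in hindsight.

\begin{theorem}\label{thm:upper}
Mechanism~\ref{mech} is $(\eps,\delta)$-differentially private. On every stream $x$, with probability at least $1-\beta$, its error for both \maxsum\ and \sumselect\ is
\begin{align*}
&O\Big(\min_{A}\big\{L\cdot\loss_x(A)+L^5|A|/\eps\big\}\Big)&&\text{if }\delta=0,\\
&O\Big(\min_{A}\big\{L\cdot\loss_x(A)+L^{7/2}\sqrt{|A|\log(1/\delta)}/\eps\big\}\Big)&&\text{if }\delta>0.
\end{align*}
\end{theorem}

The bound charges for distinct leaders, no matter how often the lead passes between them. To say that it is optimal, we must exclude the mechanism that ignores its input and prints the answers for $x$. That mechanism has error at most $\alpha$ on all streams within $\alpha/4$ rows of $x$. We ask a competitor to beat this by only a constant factor.

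\begin{definition}[Local accuracy]
Let $\alpha$ be a positive integer. A mechanism is \emph{locally $\alpha$-accurate at $x$} if, on every stream that differs from $x$ in at most $8\alpha$ rows, its error is at most $\alpha$ with probability at least $2/3$. The mechanism may depend on $x$, and it may read the whole stream before answering.
\end{definition}

\begin{theorem}\label{thm:local}
Let $x$ be any stream, $8\alpha\le T$ and $\delta\le\delta_0$. Suppose that some $(\eps,\delta)$-differentially private mechanism for \maxsum\ or for \sumselect\ is locally $\alpha$-accurate at $x$. Then there is a set $A$ with $\loss_x(A)\le24\alpha$ and
\[
|A|=O(\eps\alpha\log T)\ \text{ if }\delta=0,\qquad |A|=O(\eps^2\alpha^2\log^3T)\ \text{ if }\delta>0 .
\]
Hence, with probability at least $1-\beta$, Mechanism~\ref{mech} has error $O(L^6\alpha)$, respectively $O(L^5\sqrt{\log(1/\delta)}\,\alpha)$, on $x$ for both tasks.
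\end{theorem}

For $8\alpha>T$ the last sentence is trivial, because the error of Mechanism~\ref{mech} never exceeds $2T$. So on no stream can a locally accurate mechanism gain more than polylogarithmic factors, whether by seeing the future, by releasing only the value, or by exploiting another parameter.

\paragraph*{Changing distributions.}
\begin{definition}[Number of changes]
A random stream has \emph{at most $K$ changes} if its rows are independent, $x^t\sim P^t$, and $P^t\ne P^{t+1}$ for at most $K$ values of $t$. A maximal run of equal distributions is a \emph{segment}.
\end{definition}
The coordinates of a row may be arbitrarily correlated. If every $P^t$ is a point mass, then the changes are the fluctuations of \citet{HSS23}. The \emph{optimal error for $K$ changes} is the infimum of all $\alpha$ for which some private mechanism has error at most $\alpha$ with probability at least $9/10$ on every such random stream.

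\begin{theorem}\label{thm:changes}
Let $\chi=\{0,1\}$ or $\chi=\{-1,0,1\}$, let $\eps$ be constant, and let $1\le K<T$. For \maxsum\ and for \sumselect, the optimal error for $K$ changes is
\begin{align*}
&\tTh\big(\min\{d,\ (KT)^{1/3},\ T^{1/2}\}\big)&&\text{if }\delta=0,\\
&\tTh\big(\min\{\sqrt d,\ K^{1/3}T^{1/6},\ (KT)^{1/5},\ T^{1/3}\}\big)&&\text{if }0<\delta\le\delta_0.
\end{align*}
Mechanism~\ref{mech} attains it without knowing $K$ or the distributions.
\end{theorem}

For large $d$, pure privacy has a cube-root law until it reaches the worst case at $K=T^{1/2}$. Approximate privacy has three regimes, with transitions at $K=T^{1/4}$ and $K=T^{2/3}$. For a constant number of changes, its error is the square root of the worst-case error. Sampling noise matters here, since a deterministic stream with $K$ fluctuations allows error $\tO(K)$ (Corollary~\ref{cor:param}).

These gains do not extend to all monotone histogram queries. Let \median\ be the $\lceil d/2\rceil$-th largest column sum.

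\begin{theorem}\label{thm:median}
In the setting of Theorem~\ref{thm:changes}, the optimal error of \median\ for any $K\geq1$ changes is $\tTh(\min\{d,T^{1/2}\})$ if $\delta=0$, and $\tTh(\min\{\sqrt d,T^{1/3}\})$ if $0<\delta\le\delta_0$.
\end{theorem}

\section{Preliminaries}

\paragraph*{Privacy} Two streams, or two tables, are \emph{neighboring} if they differ in one row. A mechanism $\mathcal M$ is \emph{$(\eps,\delta)$-differentially private} ($(\eps,\delta)$-dp) if $\Pr[\mathcal M(x)\in S]\le e^\eps\Pr[\mathcal M(y)\in S]+\delta$ for all neighboring $x,y$ and all sets $S$ of output sequences. For $\delta=0$ we write $\eps$-dp. Streams do not depend on the outputs of the mechanism. Between neighboring streams, $h_j(t)$ changes by at most $2$, so $g_j(t)$ and $g_A(t)$ have sensitivity at most $4$. We write $\Lap(b)$ for a fresh Laplace variable of scale $b$, so that $\Pr[|\Lap(b)|>bL]=e^{-L}$.

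\begin{fact}[AboveThreshold, see \citealp{DR14}]\label{fact:svt}
Let $f_1,f_2,\dots$ have sensitivity at most $4$, fix a number $b$, and let $\tau=\Lap(8/\eps')$. Releasing the first $i$ with $f_i+\Lap(16/\eps')>b+\tau$, or that there is none, is $\eps'$-dp.
\end{fact}

\begin{fact}[Counters, \citealp{DNPR10,CSS11}]\label{fact:counter}
Fix a column $j$ and a time $t_0$. The binary tree mechanism, run on $h_j(t_0),x_j^{t_0+1},\dots,x_j^T$, is an $\eps'$-dp mechanism that estimates $h_j(t)$ online for all $t\ge t_0$. With probability at least $1-e^{-L}$ all its estimates have error $O(L^2/\eps')$.
\end{fact}

\begin{fact}[Composition, see \citealp{DR14,BS16}]\label{fact:comp}
Fix $\eps'_1,\eps'_2,\dots$ and let $S=\sum_i(\eps'_i)^2$. An adaptive sequential composition of $\eps'_i$-dp algorithms is $(\sum_i\eps'_i)$-dp. It is also $(S/2+\sqrt{2S\ln(1/\delta)},\delta)$-dp for every $\delta>0$.
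\end{fact}

\paragraph*{Constant columns} All our lower bounds reduce to the following standard statement. Its first part is a packing argument \citep{HT10}, and its second part is a fingerprinting argument \citep{Tar08,BUV14,PTU24}. Appendix~\ref{app:consensus} proves it in the form that we need.

\begin{lemma}\label{lem:consensus}
Let $\mathcal A$ be an $(\eps,\delta)$-dp algorithm that maps tables $D\in\{0,1\}^{n\times k}$ to $\{0,1\}^k$, where $n\le T$ and $\delta\le\delta_0$. Suppose that, whenever the rows of $D$ are i.i.d., with probability at least $2/3$ the output gives the value of every constant column of $D$. Then $k\le k^*(n)$, where $k^*(n)=4\eps n$ if $\delta=0$, and $k^*(n)=(24\eps n\ln(12n))^2$ if $\delta>0$.
\end{lemma}

\section{\maxsum\ Parameterized in the Best Set of Columns}

Mechanism~\ref{mech} keeps a set $A$ of \emph{tracked} columns, runs a counter for each of them, and reports the best one. A sparse vector test detects when every tracked column has fallen behind. The mechanism then performs a \emph{round}, in which it draws new columns. It works in \emph{phases} $k=1,2,4,\dots$, and phase $k$ succeeds if some $k$ columns have loss at most $\lambda_k$.

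\begin{algorithm}[ht]
\caption{Mechanism for \maxsum\ and \sumselect\ parameterized in the best set of columns.}
\label{mech}
\begin{algorithmic}[1]
\State \textbf{Input:} stream $x^1,\dots,x^T\in[-1,1]^d$, parameters $T,\eps,\delta,\beta$
\State \textbf{Output:} a column and an estimate of $M(t)$ at every time $t$
\State For $k\ge1$ let $\Gamma_k=52kL^3$. Let $\eps_k=\eps/\Gamma_k$ if $\delta=0$, and $\eps_k=\eps/\sqrt{8\Gamma_k\ln(1/\delta)}$ otherwise. Let $\lambda_k=8L/\eps_k$.
\Procedure{StartPhase}{$k$}
\State discard all counters; $A\gets\{1\}$; start an $\eps_k$-dp counter for column $1$
\State $c_j\gets0$ for all $j\in[d]$; \ $r\gets0$; \ $\tau\gets\Lap(8/\eps_k)$
\EndProcedure
\State $k\gets1$; \Call{StartPhase}{$k$}
\For{$t=1,\dots,T$}
\State update $h$ and the counters with $x^t$
\While{$g_A(t)+\Lap(16/\eps_k)>2\lambda_kL+\tau$}\Comment{perform a round}
\State $\phi_j\gets e^{-g_j(t)/\lambda_k}$ and $w_j\gets\min\{e^{c_j}/d,\,3\}$ for all $j\in[d]$
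\State draw $6L$ columns independently from the distribution $q(j)\propto w_j\phi_j$
\State add them to $A$, and start an $\eps_k$-dp counter for each new column
\State $c_j\gets c_j+\phi_j$ for all $j\in[d]$; \ $r\gets r+1$; \ $\tau\gets\Lap(8/\eps_k)$
\If{$r=4kL$}\Comment{the phase has failed}
\State \textbf{if} $k\ge d$ \textbf{then} stop reading the input and output $(1,0)$ from now on
\State \textbf{else} $k\gets2k$; \Call{StartPhase}{$k$}
\EndIf
\EndWhile
\State \textbf{output} the column in $A$ with the largest estimate, and that estimate clipped to $[-T,T]$
\EndFor
\end{algorithmic}
\end{algorithm}

The choice of new columns is an instance of online set cover: the time steps are the elements, and a column covers the times at which it nearly leads. As in \citet{AAABN09}, a column gains weight whenever it would have covered a time that the mechanism missed.

The difficulty is that the weights depend on the data through all earlier rounds. With a hard notion of nearly leading, one row could change the score $c_j$ by as much as the number of rounds. We use the exponential credit $\phi_j$ instead. One row then changes every credit, and hence $c_j$, by a \emph{factor} of at most $e^{4/\lambda_k}$. Scores matter only up to $\ln(3d)$, so the logarithm of each weight has sensitivity $O(L/\lambda_k)$, however many rounds have passed. Appendix~\ref{app:mech} proves Theorem~\ref{thm:upper}.

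For Theorem~\ref{thm:local} we have to find a hard instance next to a given stream. If no small set has small loss, then a domination argument gives many times such that the leader at each of them is far behind at all the others. We give these leaders a head start. For each of them we then find a moment at which it leads by half of that head start. At that moment the answer reveals whether the head start was granted. Appendix~\ref{app:local} has the details.

\section{\maxsum\ Parameterized in the Number of Changes}

By Theorem~\ref{thm:upper}, the upper bound in Theorem~\ref{thm:changes} is a statement about leaders and no longer about privacy. We count leaders softly. For $\lambda>0$ and a set $I$ of times, let
\[
p_j(t)=\frac{e^{h_j(t)/\lambda}}{\sum_ie^{h_i(t)/\lambda}},\qquad W_\lambda(I)=\sum_{j}\max_{t\in I}p_j(t).
\]
This is the normalizing sum of \citet{Sht87} for the distributions $p(t)$, $t\in I$. It is subadditive in $I$, and some $\tO(W_\lambda([T]))$ columns have loss $\tO(\lambda)$ (Lemma~\ref{lem:cover}).

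Consider a segment of length $n$. The earlier segments give the columns arbitrary offsets, and the mean of column $j$ now grows with some slope $\mu_j$. Without noise, the leaders would trace a convex curve, which has $O(1+\sqrt{n/\lambda})$ pieces at resolution $\lambda$. Noise could create many more leaders. For discrete rows it turns out to remove leaders. Two columns whose slopes differ by $u$ must disagree on $\Omega(un)$ rows, so their difference has noise $\Omega(\sqrt{un})$. If there are $1/u$ leaders, then the curvature separates consecutive ones by only about $u^2n$. The two quantities meet at $u=n^{-1/3}$. This is the balance behind cube-root asymptotics in statistics \citep{KP90}, and our lower bound realizes it.

The upper bound has to handle arbitrary correlations among any number of columns. We group the columns into classes of nearly equal slope and cut time into short windows. The slope of the leader is almost increasing, so a typical window involves few classes. A column that leads somewhere in a window almost leads at its start. The main step shows that it then also leads at the start, after a suitable handicap within its class, with comparable probability. The handicaps are antisymmetric, so each class has only one such winner.

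We sum this comparison over all $d$ columns, and so it must hold for events of probability $1/d$ and less. The anti-concentration inequalities for polytopes of \citet{Naz03}, \citet{CCK15} and \citet{OST19} are additive and do not give this. Lemma~\ref{lem:anti} is a multiplicative inequality for monotone constraints. The outcome, proved in Appendix~\ref{app:changes}, is the following.

\begin{lemma}\label{lem:segment}
There is an absolute constant $C_1$ with the following property. Let $\lambda\ge C_1L$, and let $I$ be a segment of length $n$ of a random turnstile stream with independent rows. Then
\[
\E\,W_\lambda(I)=O\Big(L^6\big(1+\min\{n^{1/3},\sqrt{n/\lambda}\}\big)\Big).
\]
\end{lemma}

\section{Extensions}

Replacing each entry $z$ by $-z$, or by $1-z$ if $\chi=\{0,1\}$, transfers Theorems~\ref{thm:upper}--\ref{thm:changes} to \minsum\ and to selecting the smallest column. With $\chi=[-1,1]$, Theorems~\ref{thm:upper} and~\ref{thm:local} thus cover the tracking of the smallest cumulative loss among $d$ experts.

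The horizon need not be known. Serve the times up to $2^{2^i}$ that no earlier copy has served by an $i$-th copy of the mechanism, with horizon $2^{2^i}$ and with $\eps,\delta,\beta$ divided by $2i^2$. The proof of Theorem~\ref{thm:upper} does not use that the histogram starts at zero, so this costs only powers of $\log\log T$.

The parameters of \citet{HSS23} give small sets $A$ directly.

\begin{corollary}\label{cor:param}
On a turnstile stream with $K\ge1$ fluctuations, Mechanism~\ref{mech} has error $\tO(K/\eps)$ if $\delta=0$, and $\tO(\sqrt K/\eps)$ if $\delta>0$. On an insertions-only stream with $M(T)=q^*$, it has error $\tO(\sqrt{q^*/\eps}+1/\eps)$ if $\delta=0$. The bounds hold with probability at least $1-\beta$.
\end{corollary}
\begin{proof}
While the row stays the same, columns with equal entries keep their order. So three columns per run of equal rows give loss $0$. In the second case, take a leader at time $1$ and again whenever $M$ has grown by $\lambda$. This gives at most $1+q^*/\lambda$ columns with loss at most $\lambda$. Choose $\lambda=1+\sqrt{q^*/\eps}$.
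\end{proof}

These bounds depend only polylogarithmically on $d$. For small $d$ the bounds of \citet{HSS23} remain better, and they apply to more queries.

\section{Conclusion}

For \maxsum\ and \sumselect, the best strategy on every stream is to count a well-chosen set of columns, and such a set can be found privately and online. Both statements lose only polylogarithmic factors. Questions about the error on a class of streams thereby become questions about the number of approximate leaders. We have determined this number, and the optimal error, for streams whose distribution changes a bounded number of times.

\section{Future Directions}

We have not optimized the powers of $L$. We do not know whether \median\ and the other quantiles admit a mechanism that is optimal on every stream. Our accuracy analysis also uses that the stream does not react to the outputs, and it would be interesting to identify the right parameter for streams that do.

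\appendix

\section{\maxsum\ Parameterized in the Best Set of Columns}\label{app:mech}

This appendix proves Theorem~\ref{thm:upper}.

\subsection{Privacy}

\begin{lemma}
Mechanism~\ref{mech} is $(\eps,\delta)$-dp.
\end{lemma}
\begin{proof}
View the mechanism as a sequence of algorithms that each read the whole stream. For every phase and every round there is one instance of AboveThreshold, which returns the time of the round, followed by $6L$ draws. The counters do not affect these steps, so we place them at the end. Steps that are never reached return a dummy value. The output of the mechanism is a function of the returned values.

Fix the values returned by all earlier steps. In phase $k$, each instance of AboveThreshold and each counter is then $\eps_k$-dp by Facts~\ref{fact:svt} and~\ref{fact:counter}. Now consider a draw. The times of the earlier rounds are fixed, so between neighboring streams $c_j$ changes by a factor in $[e^{-4/\lambda_k},e^{4/\lambda_k}]$. The same is true of $\min\{c_j,\ln(3d)\}$, which therefore changes by at most $(1-e^{-4/\lambda_k})\ln(3d)\le4\ln(3d)/\lambda_k$. Hence
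\[
\ln(w_j\phi_j)=\min\{c_j,\ln(3d)\}-\ln d-g_j(t)/\lambda_k
\]
changes by at most $4L/\lambda_k$. After normalizing, $\ln q(j)$ changes by at most $8L/\lambda_k=\eps_k$.

Phase $k$ has at most $4kL(1+12L)+1\le52kL^2=\Gamma_k/L$ steps, and there are at most $L$ phases. If $\delta=0$, the privacy parameters sum to at most $\eps$. If $\delta>0$, their squares sum to at most $\eps^2/(8\ln(1/\delta))$. Fact~\ref{fact:comp} completes the proof.
\end{proof}

\subsection{Accuracy}

Fix the stream. In phase $k$, write $\lambda=\lambda_k$ and $N_t=\{j:g_j(t)\le\lambda L\}$. These sets are not random.

\begin{lemma}\label{lem:event}
With probability at least $1-\beta$, the following hold in every phase.
\begin{enumerate}
\item If a test at time $t$ starts a round, then $A\cap N_t=\emptyset$. If it does not, then $g_A(t)\le3\lambda L$.
\item Every counter has error $O(\lambda L)$.
\item For every $t$ and after any number of rounds, $A\cap N_t=\emptyset$ implies that $q(N_t)$, summed over these rounds, is at most $1/6$.
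\end{enumerate}
\end{lemma}
\begin{proof}
If every Laplace variable of the tests is at most $L$ times its scale, then the noise in a test is at most $24L/\eps_k=3\lambda\le\lambda L$. This gives the first item. The second is Fact~\ref{fact:counter}.

For the third, fix the phase and $t$. Consider the process that equals $0$ once a draw has landed in $N_t$, and before that equals the exponential of the sum of $q(N_t)$ over the draws so far. It starts at $1$, and it is a supermartingale because $(1-z)e^z\le1$. So it ever exceeds $e^L$ with probability at most $e^{-L}$. Each round has $6L$ draws, which gives the item.

We have excluded $O(TL+dL^2)$ events of probability at most $e^{-L}$ each.
\end{proof}

\begin{lemma}\label{lem:rounds}
Assume the event of Lemma~\ref{lem:event}. If some $A^*$ has $|A^*|\le k$ and $\loss_x(A^*)\le\lambda_k$, then phase $k$ has fewer than $4kL$ rounds.
\end{lemma}
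\begin{proof}
Let $Z=\sum_jw_j\phi_j$. We show by induction that every round, at its time $t$, has $\sum_{j\in N_t}w_j\le2$ and $Z\le3$.

Each earlier round increased $w_j$ by at most $w_j(e^{\phi_j}-1)\le2w_j\phi_j=2Zq(j)\le6q(j)$. The initial weights sum to $1$. Since $A\cap N_t=\emptyset$, the third item of Lemma~\ref{lem:event} gives $\sum_{j\in N_t}w_j\le1+6\cdot\frac16=2$. The columns outside $N_t$ contribute at most $3de^{-L}\le1$ to $Z$, so $Z\le3$.

Charge each round to a column $j\in A^*$ with $g_j(t)\le\lambda$. Then $j\in N_t$, so $w_j\le2$, which means that $c_j\le\ln(2d)$ before the round. The round increases $c_j$ by at least $1/e$. Each column of $A^*$ is therefore charged at most $e\ln(2d)+1<4L$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume the event of Lemma~\ref{lem:event}. Lemma~\ref{lem:rounds} with $A^*=[d]$ shows that the mechanism never stops reading the input. An output in phase $k$ has error $O(\lambda_kL)$ for both tasks, by the first two items of Lemma~\ref{lem:event}.

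Fix any $A^*$, and let $k$ be the least power of two with $k\ge|A^*|$ and $\lambda_k\ge\loss_x(A^*)$. By Lemma~\ref{lem:rounds}, the mechanism does not go past phase $k$. The sequence $\lambda_k$ is increasing and $\lambda_{2k}\le2\lambda_k$, so $\lambda_k\le2\max\{\lambda_{|A^*|},\loss_x(A^*)\}$. Substituting the value of $\lambda_{|A^*|}$ gives both bounds.
\end{proof}

\section{\maxsum\ Parameterized in the Number of Changes}\label{app:changes}

\subsection{A Multiplicative Anti-Concentration Inequality}

In the next lemma, $\Phi$ is a soft indicator of the event that all $Y_i$ are positive. It is essential that the vectors $a_i$ are nonnegative, since otherwise two constraints could form a thin slab.

\begin{lemma}\label{lem:anti}
There is an absolute constant $C_0$ with the following property. Let $\omega_1,\dots,\omega_n\in\{0,1\}$, with $n\le T$, be independent with means $\theta_r$ and common variance $v=\theta_r(1-\theta_r)>0$. Take at most $d$ vectors $a_i\in[0,2]^n$, let $\sigma_i=\sqrt v\,\|a_i\|_2$, and let $\lambda\ge6$. For a vector $b$, put
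\[
Y_i=b_i+\langle a_i,\omega\rangle,\qquad \Phi=\Big(1+\sum_ie^{-Y_i/\lambda}\Big)^{-1},\qquad F(b)=\E\,\Phi .
\]
If $0\le b_i'-b_i\le\lambda+\sigma_i/(C_0L^{3/2})$ for all $i$, then $F(b')\le e^2(F(b)+e^{-L})$.
\end{lemma}

The proof bounds the bias that $\Phi$ induces on a few hidden coordinates by a relative entropy. That step is familiar from the entropy proof of the level-one inequality \citep{IMR14} and from the F\"ollmer drift \citep{Leh13}.

\begin{proof}
Let $P$ be the law of $\omega$, and let $Q$ have density $\Phi/F(b)$ with respect to $P$. Put $q_i=\Phi e^{-Y_i/\lambda}$. Then $\Phi+\sum_iq_i=1$ and $\partial\ln F/\partial b_i=\E_Q[q_i]/\lambda$. We will show that
\begin{equation}\label{eq:goal}
\frac1\lambda\sum_i\sigma_i\,\E_Q[q_i]\le C_0L^{3/2}\qquad\text{whenever }F(b)\ge e^{-L}.
\end{equation}
This suffices. Indeed, $F$ is nondecreasing along $b+s(b'-b)$, $s\in[0,1]$, and \eqref{eq:goal} bounds the derivative of $\ln F$ by $2$ wherever $F\ge e^{-L}$.

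Assume $F(b)\ge e^{-L}$. Let $R\subseteq[n]$ contain each index independently with probability $\gamma=1/(4096L)$. Under both laws, $R$ is independent of $\omega$. Let $\mathcal G$ be generated by $R$ and $(\omega_r)_{r\notin R}$. For $r\in R$, let $m_r=\E_Q[\omega_r\mid\mathcal G]-\theta_r$.

\emph{Step 1: the biases are nonnegative.} We have
\[
m_r=v\,\frac{\E_P[\Phi|_{\omega_r=1}-\Phi|_{\omega_r=0}\mid\mathcal G]}{\E_P[\Phi\mid\mathcal G]},\qquad
\frac{\partial\Phi}{\partial\omega_r}=\frac1\lambda\sum_ia_{ir}\Phi q_i .
\]
As $\omega_r$ ranges over $[0,1]$, the quantity $\ln(\Phi q_i)=2\ln\Phi-Y_i/\lambda$ varies by at most $6/\lambda\le1$. Therefore
\begin{equation}\label{eq:bias}
0\le\frac{v}{e\lambda}\sum_ia_{ir}\,\E_Q[q_i\mid\mathcal G]\le m_r\le\frac{2ev}{\lambda}\le v.
\end{equation}

\emph{Step 2: the biases are small.} Since $\Phi\le1$, the relative entropy of $Q$ with respect to $P$ is at most $\ln(1/F(b))\le L$. By \eqref{eq:bias}, $p(1-p)\le2v$ for $p\in[\theta_r,\theta_r+m_r]$. So the relative entropy of a coin with mean $\theta_r+m_r$ with respect to one with mean $\theta_r$ is at least $m_r^2/(4v)$. The chain rule and superadditivity over the product measure $P$ now give $\E_Q\sum_{r\in R}m_r^2/v\le4L$.

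Put $B_i=\sum_{r\in R}a_{ir}m_r\ge0$, which is $\mathcal G$-measurable. Bounding one factor $m_r$ from below by \eqref{eq:bias}, we obtain
\begin{equation}\label{eq:energy}
\sum_i\E_Q[q_iB_i]\le4e\lambda L .
\end{equation}

\emph{Step 3: the bias dominates the hidden noise.} Let $X_i=\sum_{r\in R}a_{ir}(\omega_r-\theta_r)$. The difference $Y_i-X_i$ is $\mathcal G$-measurable, so $B_i=X_i-Y_i+\E_Q[Y_i\mid\mathcal G]$. The definitions give $\lambda\ln\Phi\le Y_i\le\lambda\ln(1/q_i)$. Together with $B_i\ge0$, this yields
\[
X_i^+\le B_i+\lambda\ln(1/q_i)+\lambda\,\E_Q[\ln(1/\Phi)\mid\mathcal G],
\]
where $X^+=\max\{X,0\}$. We have $\sum_iq_i\ln(1/q_i)\le\ln(d+1)\le L$. By Jensen's inequality, $\E_Q\ln(1/\Phi)\le\ln\E_Q[1/\Phi]=\ln(1/F(b))\le L$. With \eqref{eq:energy}, it follows that
\begin{equation}\label{eq:plus}
\sum_i\E_Q[q_iX_i^+]\le13\lambda L .
\end{equation}

\emph{Step 4: the hidden noise is large.} Call $i$ \emph{wide} if $\sigma_i\ge256\sqrt L$. Let $S_i=\sum_{r}a_{ir}(\omega_r-\theta_r)$ and $V_i=\sum_ra_{ir}^2(\omega_r-\theta_r)^2$, with sums over all of $[n]$. Call $\omega$ \emph{typical} if $|S_i|\le4\sigma_i\sqrt L$ and $V_i\ge\sigma_i^2/2$ for all wide $i$. By the Bernstein and Chernoff bounds, $\omega$ is atypical with $P$-probability at most $3de^{-7L}\le e^{-3L}$. Its $Q$-probability is then at most $e^{-2L}$.

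Fix a typical $\omega$ and a wide $i$. Over the choice of $R$, the variable $X_i$ has mean $\gamma S_i$ and variance $s^2=\gamma(1-\gamma)V_i\ge\gamma\sigma_i^2/4\ge4$. Its independent centered terms are bounded by $2$, so its fourth central moment is at most $3s^4+4s^2\le4s^4$. H\"older's inequality gives $\E_R|X_i-\gamma S_i|\ge s/2$. Hence
\[
\E_RX_i^+\ge\frac s4-\gamma|S_i|\ge\frac{\sqrt\gamma\,\sigma_i}{8}-\frac{\sqrt\gamma\,\sigma_i}{16}=\frac{\sigma_i}{1024\sqrt L}.
\]
Now split $\sum_i\sigma_i\E_Q[q_i]$ into three parts. By \eqref{eq:plus}, wide $i$ and typical $\omega$ contribute $O(\lambda L^{3/2})$. The indices that are not wide contribute at most $256\sqrt L$. Atypical $\omega$ contribute at most $\sqrt n\,e^{-2L}\le1$, because $\sigma_i\le\sqrt n$. This proves \eqref{eq:goal}.
\end{proof}

The next elementary inequality says that antisymmetric handicaps leave at most one soft winner.

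\begin{lemma}\label{lem:recip}
Let $(\rho_{ji})$ be a square matrix of positive numbers with $\rho_{ji}\rho_{ij}=1$ for all $i,j$. Then $\sum_j(\sum_i\rho_{ji})^{-1}\le1$.
\end{lemma}
\begin{proof}
Let $y_j=(\sum_i\rho_{ji})^{-1}$. Then $\sum_jy_j=\sum_{i,j}y_j^2\rho_{ji}=\frac12\sum_{i,j}(y_j^2\rho_{ji}+y_i^2\rho_{ij})\ge(\sum_jy_j)^2$.
\end{proof}

\subsection{The Leaders of One Segment}

\begin{lemma}\label{lem:middle}
Let $\lambda\ge C_1L$ for a large absolute constant $C_1$. Start from an arbitrary vector $h(0)\in\mathbb R^d$, and add $n\le T$ fixed rows $z_1,\dots,z_n\in\{-1,0,1\}^d$ in uniformly random order. Then
\[
\E\,W_\lambda(\{t:n/3\le t\le2n/3\})=O\Big(L^5\big(1+\min\{n^{1/3},\sqrt{n/\lambda}\}\big)\Big).
\]
\end{lemma}
\begin{proof}
If $n\le\lambda$, then $p_j(t)\le e^2p_j(0)$ and we are done. So let $n>\lambda$, and put $u=\max\{n^{-1/3},\sqrt{\lambda/n}\}<1$. We prove the bound $O(L^5/u)$.

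Let $\mu$ be the mean of the rows, and let $n_{ij}$ be the number of rows on which columns $i$ and $j$ disagree. Then $n|\mu_i-\mu_j|\le2n_{ij}$. A \emph{class} consists of the columns with the same value of $\lfloor\mu_j/u\rfloor$. Let $E_j=\{r:z_{rj}\neq0\}$, and number the columns so that $|E_1|\ge|E_2|\ge\cdots$. For $j<i$, the disagreements of $i$ and $j$ outside $E_j$ form the set $E_i\setminus E_j$, and $|E_i\setminus E_j|\le|E_j\setminus E_i|$. Hence
\begin{equation}\label{eq:half}
\text{for $j<i$, at least $n_{ij}/2$ of the disagreements of $i$ and $j$ lie in $E_j$.}
\end{equation}

\emph{Continuous time.} Generate the order by independent uniform arrival times $U_r\in[0,1]$. Write $h(\theta)$ and $p(\theta)$ for the values after all arrivals up to time $\theta$. There is an event $\mathcal E$ of probability at least $1-e^{-L}$ on which, for all $i,j$ and all $0\le\theta<\theta'\le1$,
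\begin{equation}\label{eq:conc}
\big|(h_i-h_j)(\theta')-(h_i-h_j)(\theta)-(\theta'-\theta)n(\mu_i-\mu_j)\big|\le C_2\big(\sqrt{(\theta'-\theta)n_{ij}L}+L\big),
\end{equation}
where $C_2$ is an absolute constant. To see this, apply Bernstein's inequality to the number of arrivals with a given pair of values $(z_{ri},z_{rj})$, in each interval whose endpoints are multiples of $1/n$. These counts are monotone in the interval, so the bounds extend to all intervals. Since $n>C_1L$, we may also require on $\mathcal E$ that fewer than $n/3$ rows arrive by time $1/4$ and more than $2n/3$ by time $3/4$. The complement of $\mathcal E$ contributes at most $de^{-L}\le1$ to the expectation. So it suffices to bound $\E[\one_{\mathcal E}\sum_j\max_{\theta\in[1/4,3/4]}p_j(\theta)]$.

\emph{One window.} Cover $[1/4,3/4]$ by $O(L^4/u)$ consecutive windows of length $\eta=cu/L^4$, where $c>0$ is a small absolute constant. Fix a window, with start $\theta_0\in[1/4,3/4]$, and define the symmetric slack
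\[
s_{ij}=\eta n|\mu_i-\mu_j|+C_2\big(\sqrt{\eta\,n_{ij}L}+L\big).
\]
By \eqref{eq:conc}, on $\mathcal E$ every $\theta$ in the window satisfies
\[
p_j(\theta)\le\Phi_j:=\Big(1+\sum_{i\ne j}e^{(h_i(\theta_0)-h_j(\theta_0)-s_{ij})/\lambda}\Big)^{-1}.
\]
Define $\Psi_j\le\Phi_j$ in the same way, but with $+s_{ij}$ in place of $-s_{ij}$ for those $i>j$ that are in the class of $j$. We claim that
\begin{equation}\label{eq:compare}
\E\,\Phi_j\le e^2(\E\,\Psi_j+e^{-L}).
\end{equation}
Condition on the arrival times of the rows outside $E_j$. For $r\in E_j$, let $\omega_r=\one[U_r\le\theta_0]$ if $z_{rj}=1$, and $\omega_r=\one[U_r>\theta_0]$ if $z_{rj}=-1$. Then $h_j(\theta_0)-h_i(\theta_0)$ is a constant plus $\sum_{r\in E_j}|z_{rj}-z_{ri}|\,\omega_r$, for every $i$. This is the setting of Lemma~\ref{lem:anti}, with $v=\theta_0(1-\theta_0)\ge3/16$. So \eqref{eq:compare} follows once we check that $2s_{ij}\le\lambda+\sigma_i/(C_0L^{3/2})$ for all $i>j$ in the class of $j$. For such $i$, \eqref{eq:half} gives $\sigma_i\ge\sqrt{n_{ij}}/4$. The three terms of $2s_{ij}$ are bounded as follows.
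\begin{itemize}
\item We have $2C_2L\le\lambda/2$ if $C_1\ge4C_2$.
\item We have $2C_2\sqrt{\eta\,n_{ij}L}\le2C_2\sqrt{c\,n_{ij}}/L^{3/2}$.
\item If $u=\sqrt{\lambda/n}$, then $2\eta n|\mu_i-\mu_j|\le2cu^2n=2c\lambda$. If $u=n^{-1/3}$, we use $n|\mu_i-\mu_j|\le\min\{nu,2n_{ij}\}\le\sqrt{2nu\,n_{ij}}=\sqrt{2n_{ij}}/u$, and get $2\eta n|\mu_i-\mu_j|\le2c\sqrt{2n_{ij}}/L^4$.
\end{itemize}
For small $c$, this proves \eqref{eq:compare}.

Dropping from $\Psi_j$ the terms of other classes only increases it. Within a class, the term of $i$ in $\Psi_j$ is the reciprocal of the term of $j$ in $\Psi_i$. By Lemma~\ref{lem:recip}, the $\Psi_j$ of one class therefore sum to at most $1$. Call $j$ \emph{relevant} if $h_i(\theta_0)-h_j(\theta_0)\le s_{ij}+\lambda L$ for all $i$. Any other column has $\Psi_j\le\Phi_j\le e^{-L}\le1/d$. Thus
\begin{equation}\label{eq:classes}
\sum_j\Psi_j\le1+(\text{number of classes that contain a relevant column}).
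\end{equation}

\emph{Counting relevant classes.} For an integer $a$ with $au\in[0,1]$, let $\nu_a=\mu_i$ for a leader $i$ at time $au$. Put $\nu_a=-1$ if $au<0$, and $\nu_a=1$ if $au>1$. Assume $\mathcal E$, let $\theta_0\in[au,(a+1)u)$, and let $j$ be relevant. We claim that
\begin{equation}\label{eq:sandwich}
\nu_{a-1}-O(uL)\le\mu_j\le\nu_{a+2}+O(uL).
\end{equation}
The left inequality is trivial unless $\nu_{a-1}=\mu_i>\mu_j$ for a leader $i$ at time $(a-1)u$. That time precedes $\theta_0$ by between $u$ and $2u$. So \eqref{eq:conc} and relevance give
\[
un(\mu_i-\mu_j)-C_2\big(\sqrt{2unL}+L\big)\le h_i(\theta_0)-h_j(\theta_0)\le s_{ij}+\lambda L .
\]
As $\eta\le u/2$, this implies $un(\mu_i-\mu_j)=O(\sqrt{unL}+\lambda L)$. The choice of $u$ gives $\sqrt{un}\le u^2n$ and $\lambda\le u^2n$, so $\mu_i-\mu_j=O(uL)$. For the right inequality, let $i$ be the leader at time $(a+2)u$ and suppose that $\mu_j>\mu_i$. The same display then holds with $\mu_j-\mu_i$ in place of $\mu_i-\mu_j$. This proves \eqref{eq:sandwich}.

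Consequently, on $\mathcal E$, a window that starts in $[au,(a+1)u)$ has at most $(\nu_{a+2}-\nu_{a-1})/u+C_3L$ relevant classes, for an absolute constant $C_3$. This bound is positive, because a leader is relevant. The values of $a$ that occur are $O(1/u)$ consecutive integers, so the sum of the bounds telescopes to at most $6/u+O(L/u)$. Each $a$ belongs to $O(L^4)$ windows. Hence, on $\mathcal E$, the right side of \eqref{eq:classes} sums to $O(L^5/u)$ over all windows. The complement of $\mathcal E$ adds at most $de^{-L}\le1$ per window to $\E\sum_j\Psi_j$. Summing \eqref{eq:compare} over all columns and windows completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:segment}]
Take any block of consecutive rows inside the segment. Condition on the rows before the block and on the multiset of rows in it. Their order is then uniform, so Lemma~\ref{lem:middle} applies to the middle third of the block. Use the whole segment, and its prefixes and suffixes of lengths $3\cdot2^i\le n$. The middle thirds of these $O(L)$ blocks cover all times of the segment except the last one, which adds at most $1$ to $W_\lambda$.
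\end{proof}

\subsection{Accuracy}

\begin{lemma}\label{lem:cover}
Let $W=W_\lambda([T])$. There is a set $A$ with $|A|\le2W\ln T+1$ and $\loss_x(A)\le\lambda\ln(2d)$.
\end{lemma}
\begin{proof}
The columns with $g_j(t)\le\lambda\ln(2d)$ have mass at least $1/2$ under $p(t)$. So they have mass at least $1/(2W)$ under the distribution $j\mapsto\max_sp_j(s)/W$. With positive probability, $\lfloor2W\ln T\rfloor+1$ samples from this distribution hit all $T$ of these sets.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:changes}]
Take $\beta=1/20$. The set $A=[d]$ in Theorem~\ref{thm:upper} gives the terms $d$ and $\sqrt d$. Taking a leader at every $\ell$-th step gives $|A|\le T/\ell+1$ and loss at most $2\ell$. With $\ell=\lceil T^{1/2}\rceil$ or $\ell=\lceil T^{1/3}\rceil$, this gives the terms $T^{1/2}$ and $T^{1/3}$.

For the remaining terms, sum Lemma~\ref{lem:segment} over the at most $2K$ segments and use concavity. By Markov's inequality and Lemma~\ref{lem:cover}, for any fixed $\lambda\ge C_1L$, with probability at least $19/20$ there is a set $A$ with
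\[
\loss_x(A)=\tO(\lambda),\qquad|A|=\tO\big(K+\min\{K^{2/3}T^{1/3},\sqrt{KT/\lambda}\}\big).
\]
If $\delta=0$, we may assume $K\le T^{1/2}$. Then $\lambda=C_1L(KT)^{1/3}$ gives error $\tO((KT)^{1/3})$. If $\delta>0$, we may assume $K\le T^{2/3}$. Then $\lambda=C_1L$ gives error $\tO(K^{1/3}T^{1/6})$, and $\lambda=C_1L(KT)^{1/5}$ gives $|A|=\tO((KT)^{2/5})$ and error $\tO((KT)^{1/5})$. We use whichever choice is better. The parameter $\lambda$ appears only in the analysis.
\end{proof}

\section{Lower Bounds}

\subsection{Constant Columns}\label{app:consensus}

\begin{proof}[Proof of Lemma~\ref{lem:consensus}]
Let $\delta=0$. On $n$ copies of $y\in\{0,1\}^k$, the algorithm outputs $y$ with probability at least $2/3$. By group privacy, on the zero table it outputs each $y$ with probability at least $\frac23e^{-\eps n}$. Thus $\eps n\ge k\ln2-\ln\frac32\ge k/4$.

Let $\delta>0$ and $B=\ln(12n)$. Draw $\xi_1,\dots,\xi_k$ independently and uniformly from $[-B,B]$. Given $\xi$, let the entries $D_{ri}$ be independent with means $\theta_i=1/(1+e^{-\xi_i})$. Put $y=\mathcal A(D)$ and $Z_r=\sum_iy_i(D_{ri}-\theta_i)$. Differentiating the likelihood gives
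\[
\frac{\partial}{\partial\xi_i}\E[y_i\mid\xi]=\E\Big[y_i\sum_r(D_{ri}-\theta_i)\,\Big|\,\xi\Big].
\]
At $\xi_i=B$, column $i$ is all ones with probability at least $11/12$, so $\E[y_i\mid\xi]\ge7/12$. Likewise, $\E[y_i\mid\xi]\le5/12$ at $\xi_i=-B$. Integrating over $\xi_i$ and summing over $i$, we get $\sum_r\E Z_r\ge k/(12B)$.

Define $Z_r'$ like $Z_r$, but with $y$ computed from the table in which row $r$ is replaced by a fresh copy. Then $Z'_r$ has mean $0$ and variance at most $k/4$. Its positive and negative parts therefore have the same mean, which is at most $\sqrt k/4$. Both variables are bounded by $k$, so privacy, applied to the two parts, gives
\[
\E Z_r\le(e^\eps-e^{-\eps})\sqrt k/4+2\delta k\le\eps\sqrt k+2\delta k .
\]
Since $2n\delta\le1/(24B)$, we conclude that $\sqrt k\le24\eps nB$.
\end{proof}

\subsection{A Lower Bound at Every Stream}\label{app:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
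Let $n=8\alpha$. Every stream below agrees with $x$ after the first $n$ rows, and has entries in $\{0,1\}$ in those rows. So the given mechanism is accurate on it.

First we show that $k^*(n)\ge1$. Given a table with one column, let row $r\le n$ be $(D_{r1},0,\dots,0)$ for \maxsum, and $(D_{r1},1-D_{r1},0,\dots,0)$ for \sumselect. If the column is constant, an accurate output at time $n$ reveals its value. Lemma~\ref{lem:consensus} gives the claim.

\emph{A small set of columns.} Let $x^\circ$ be $x$ with its first $n$ rows set to zero. Let $g^\circ$ denote its gaps, and let $\ell(t)$ be a leader of $x^\circ$ at time $t$. Form a digraph on $[T]$ with an arc $s\to t$ whenever $g^\circ_{\ell(s)}(t)\le n$. Let $k$ be the largest size of a set of times with no arc between two distinct members.

By Tur\'an's theorem, any $m$ times span at least $m(m/k-1)/2$ arcs between distinct times. One of them therefore has arcs to at least $m/(2k)$ of these times, counting itself. Choosing such times greedily, we reach all of $[T]$ from at most $2k\ln T+1$ times $s$. Let $A$ be the set of their leaders $\ell(s)$. The gaps of $x$ and $x^\circ$ differ by at most $2n$, so $\loss_x(A)\le3n=24\alpha$. It remains to prove that $k\le3k^*(n)$, and we may assume $k\ge2$.

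\emph{Many close races.} Take times $t_1,\dots,t_k$ with no arcs between them, and let $j_i=\ell(t_i)$. Then $g^\circ_{j_{i'}}(t_i)>n$ for $i'\ne i$. In particular, the columns $j_i$ are distinct and every $t_i$ exceeds $n$. Let $x^+$ be $x^\circ$ with ones in the first $n$ rows of the columns $j_1,\dots,j_k$. Let $h^+$ be its column sums, and put
\[
\Lambda_i(t)=h^+_{j_i}(t)-\max_{j\ne j_i}h^+_j(t).
\]
We have $\Lambda_i(t_i)\ge n$ and $\Lambda_i(t_{i'})<0$ for $i'\ne i$. In one step $\Lambda_i$ changes by at most $2$. So there is a time $\tau_i>n$ with $|\Lambda_i(\tau_i)-n/2|\le1$. Let $j_i'\neq j_i$ attain the maximum in $\Lambda_i(\tau_i)$, and let $b_i=h^+_{j_i'}(\tau_i)$.

Draw an arc $i\to i'$ if $j'_i=j_{i'}$. All out-degrees are at most one, so the underlying graph is $3$-colorable. Hence there is a set $I\subseteq[k]$ with $|I|\ge k/3$ such that $j'_i\ne j_{i'}$ for all $i,i'\in I$.

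\emph{Embedding a table.} Given $D\in\{0,1\}^{n\times I}$, take $x^+$ and overwrite the first $n$ entries of column $j_i$ by column $i$ of $D$, for each $i\in I$. Neighboring tables give neighboring streams. No column sum increases, and the columns $j_i'$, $i\in I$, are unchanged. So at time $\tau_i$, the largest sum outside column $j_i$ is still $b_i$.

If column $i$ of $D$ is all ones, then the sum of $j_i$ at time $\tau_i$ is at least $b_i+4\alpha-1$. If it is all zeros, then this sum is at most $b_i-4\alpha+1$. Since $4\alpha-1>2\alpha$, an output with error at most $\alpha$ tells the two cases apart. For \maxsum\ we test whether it exceeds $b_i+\alpha$, and for \sumselect\ whether it equals $j_i$. Lemma~\ref{lem:consensus} gives $k/3\le|I|\le k^*(n)$.

The error bounds for Mechanism~\ref{mech} follow by using $A$ in Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Lower Bounds for Changing Distributions}

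All rows in this subsection are binary. An error below $1/2$ with probability $9/10$ is impossible already at time $1$, because $0.9>0.1e^\eps+\delta$. We may therefore assume that $T$ is large, and that the number $n$ of table rows chosen below exceeds a large constant.

Both constructions embed a table $D\in\{0,1\}^{n\times k}$ in the same way. The first segment has some length $s\geq n$. Each of its rows is replaced, independently with probability $n/(2s)$, by a \emph{data row}, which is a function of the next unused row of $D$. With probability at least $0.99$, the number $N$ of data rows lies in $[n/4,n]$. If $N>n$, the reduction gives up. All randomness other than $D$ is public, so the reduction inherits the privacy of the mechanism. If the rows of $D$ are i.i.d., then on the event $N\le n$ the stream agrees with one whose first segment is i.i.d. It thus suffices to find a public event of probability at least $0.9$ on which outputs with error below $n/8$ reveal every constant column. By Lemma~\ref{lem:consensus}, the optimal error is then at least $n/8$ whenever $k^*(n)<k$.

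\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:changes}]
Choose positive integers $G$ and $m$, put $s=\lfloor T/(2G)\rfloor$, and suppose that
\begin{equation}\label{eq:constraints}
2G-1\le K,\qquad2Gm\le d,\qquad m^3\le c\,s/\ln T
\end{equation}
for a small absolute constant $c$. There are $k=Gm$ \emph{slots} $(a,v)\in[G]\times[m]$. Each slot consists of two columns, which are equal outside the data rows. All other columns are zero.

The stream has $G$ stages, each with two segments of length $s$. Leftover rows extend the last segment. Every row uses a fresh uniform $U\in[0,1]$. The rows of stage $a$ are as follows.
\begin{itemize}
\item In the first segment, slot $(a,v)$ receives $\one[U\le1-v^2/(2m^2)]$. Slots of later stages receive $1$, and slots of earlier stages receive $0$.
\item In the second segment, slot $(a,v)$ receives $\one[U\le v/m]$, and all other slots receive $0$.
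\end{itemize}
So the slots of later stages behave like a slot $(a,0)$. Ignore the data rows for now. After $\theta s$ rows of the second segment, slot $(a,v)$ has expected sum
\[
as+\frac s2\theta^2-\frac s2\Big(\theta-\frac vm\Big)^2 ,
\]
while the slots of earlier stages have expected sums of at most $(a-\frac12)s$.

We \emph{read} slot $(a,v)$ after $\lfloor sv/m\rfloor$ rows of that segment. Its expected lead over $(a,v')$ is then at least $s(v-v')^2/(2m^2)-1$. The variance of this lead is at most $2s|v-v'|/m$, because the two slots disagree on a row of the stage with probability at most $|v-v'|/m$. Its expected lead over the earlier stages and the zero columns is at least $s/2-1$, with variance $O(s)$. By Bernstein's inequality, a union bound and \eqref{eq:constraints}, with probability at least $0.99$ every slot leads all other columns by at least $s/(4m^2)$ when it is read.

Let $n\le s/(16m^2)$, and identify the slots with the columns $i$ of $D$. The $r$-th data row has $D_{ri}$ in the first column of slot $i$. In the second column it has $0$ for \maxsum, and $1-D_{ri}$ for \sumselect. The data rows change any lead by at most $2n$, so both columns of a slot still lead all others by $2n$ when the slot is read. For \maxsum, the true answer is then a public number plus $\sum_{r\le N}D_{ri}$. For \sumselect, the value of a constant column $i$ determines which of the two columns leads, and it leads by $N\geq n/4$. In both cases an error below $n/8$ reveals every constant column. The optimal error is therefore
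\[
\tOm\big(\min\{s/m^2,\ Gm\}\big)\ \text{ if }\delta=0,\qquad\tOm\big(\min\{s/m^2,\ \sqrt{Gm}\}\big)\ \text{ if }\delta>0 .
\]

If $\delta=0$, take $G=\lceil\min\{K,T^{1/2}\}/2\rceil$ and $m=\lceil(T/G^2)^{1/3}/\ln T\rceil$. Both terms are then $\tOm((GT)^{1/3})$. If $\delta>0$, take $G=\lceil\min\{K,T^{2/3}\}/2\rceil$ and
\[
m=\big\lceil\min\{(T/G)^{1/3},(T^2/G^3)^{1/5}\}/\ln T\big\rceil .
\]
Then $s/m^2=\Omega(\sqrt{Gm})$ and $\sqrt{Gm}=\tOm(\min\{G^{1/3}T^{1/6},(GT)^{1/5}\})$. Both choices satisfy the first and third constraints in \eqref{eq:constraints}.

If $2Gm>d$, decrease $m$ and then $G$, one unit at a time, until $2Gm\le d$. This preserves the other constraints, does not decrease $s/m^2$, and leaves $Gm\ge d/4$. It gives the terms $d$ and $\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
The upper bounds hold on all streams, by the two mechanisms of \citet{JRSS23}. Either count all $d$ columns, or release the median with Laplace noise every $\lceil T^{1/2}\rceil$, respectively $\lceil T^{1/3}\rceil$, steps, and apply Fact~\ref{fact:comp}.

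For the lower bound, let $s=\lfloor T/2\rfloor$, $k\le\min\{d/2,T^{2/3}\}$ and $n\le s/(8k)$. We use $2k$ \emph{active} columns, $\lceil d/2\rceil-k$ columns of ones, and zero columns for the rest. The median is the $k$-th largest active sum. There are two segments.
\begin{itemize}
\item In the first $s$ rows, active column $i$ receives $\one[U\le i/(2k)]$. The $r$-th data row instead has $D_{ri}$ in the active columns $i\le k$, and $0$ in the other active columns.
\item In all later rows, the active columns $i\le k$ receive $1$, and the other active columns receive $0$.
\end{itemize}
The \emph{public sum} of a column omits the data rows. By a Chernoff bound, with probability at least $0.99$, at time $s$ the public sum of active column $i+1$ exceeds that of active column $i$ by at least $n$, for every $i$.

Fix $i\le k$. In the second segment, the public lead of column $2k+1-i$ over column $i$ starts at no more than $s$ and falls by one per step. So at some time the two public sums have a common value $b$. At that time, the $k-1$ active columns $i+1,\dots,k$ and $2k+2-i,\dots,2k$ have sums of at least $b+n$. Column $i$ has sum $b+\sum_{r\le N}D_{ri}\in[b,b+n]$. All other active columns have sums of at most $b$. The median is thus $b+\sum_{r\le N}D_{ri}$, and an error below $n/8$ reveals every constant column of $D$.

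The optimal error is therefore $\tOm(\min\{T/k,k\})$ if $\delta=0$, and $\tOm(\min\{T/k,\sqrt k\})$ if $\delta>0$. Take $k=\lfloor\min\{d/2,T^{1/2}\}\rfloor$ in the first case, and $k=\lfloor\min\{d/2,T^{2/3}\}\rfloor$ in the second.
\end{proof}

\end{document}
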